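# A polynomial case of global optimization: sums of semialgebraic functions with bounded treedepth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization of a sum of semialgebraic functions, with bounded domains and values, minus a positive semidefinite quadratic form of rank $k$. The summands may be nonconvex or discontinuous, may encode constraints, and may have any degree, counted in unary. Suppose that $k$ and the treedepth of the variable interaction graph are fixed. We prove that an exactly feasible, $\varepsilon$-optimal point with algebraic coordinates can then be found deterministically in time polynomial in the input length and $\log(1/\varepsilon)$. Unless P = NP, no subgraph-closed class of unbounded treedepth has this property. A cardinality constraint can be added when deleting a fixed number of variables leaves blocks of fixed size. This extends the polynomial case of Gao and Li from quadratic to semialgebraic costs. The main tool applies to a polynomial of degree $D$ that depends on a fixed number of parameters. In polynomial time it lists $O(D^7)$ rational functions of the parameters that approximate all roots in a given disc, with no assumption on root separation.

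**Keywords:** Global optimization, sum of algebraic functions, treedepth, cardinality constraint, cell enumeration, rational approximation

## 1 Introduction

The subject of this paper is the problem

$$
(\mathcal P):\quad \min_{x\in\mathbb R^n}\ F(x)=\sum_{j=1}^m f_j(x_{S_j})-x'Wx,
$$

where $f_j$ is a semialgebraic function of the variables indexed by $S_j$, and $W\succeq0$ is a rational matrix of rank at most $k$. Each $f_j$ has a bounded domain, is bounded there, and equals $+\infty$ elsewhere. Thus the summands also carry the constraints. We write $(\mathcal P_s)$ for the problem with the additional constraint

$$
x\in\Delta(s)\triangleq\{x\in\mathbb R^n\mid x\text{ has at most }s\text{ nonzero entries}\}.
$$

The *interaction graph* joins two variables when they occur in a common set $S_j$. The matrix $W$ contributes no edges.

Gao and Li [14] solved the cardinality constrained problem in polynomial time, for fixed $k$, when the objective is a strictly convex quadratic whose $n-k$ largest eigenvalues coincide. Once a vector $\beta\in\mathbb R^k$ is fixed, their variables decouple, and the optimal value is quadratic in $\beta$ on each of $O(n^{2k})$ cells. Related cell enumerations solve fixed-rank zero-one quadratic maximization [1] and subset selection with small blocks [12]. These methods depend on the decoupled problems having linear or quadratic optimal values. For other costs the optimal values are algebraic functions of $\beta$, and a sum of $m$ square roots can already have degree $2^m$. The algorithms of real algebraic geometry [5, 11, 22] then give no polynomial bound, although the dimension is fixed. This obstruction is familiar from the Fermat–Weber problem [3], where convexity offers a way around it.

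For sparse nonconvex problems, the general guarantees known to us are polynomial in $1/\varepsilon$. Bienstock and Muñoz [8] obtain such a bound, with approximate feasibility, for polynomial optimization of bounded treewidth. Bienstock and Chen [7] give related approximation algorithms for quadratic problems with indicators. Time polynomial in $\log(1/\varepsilon)$ is known for a fixed number of variables [22] or of quadratic constraints [4, 6]. Treedepth itself is an established parameter in integer linear programming [13].

We prove three results for fixed $d$ and $k$. To *solve* a problem means to report correctly that $F\equiv+\infty$ on its feasible set, or to return a feasible point with real algebraic coordinates whose value is within $\varepsilon$ of the infimum.

1. If the interaction graph has treedepth at most $d$, then $(\mathcal P)$ can be solved in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 2.2). This includes sums of arbitrarily many bounded algebraic functions on a bounded set of fixed dimension.
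2. Among classes of graphs closed under subgraphs, bounded treedepth is also necessary for this running time, unless P = NP (Corollary 2.1).
3. The same running time holds for $(\mathcal P_s)$ if deleting at most $d$ variables leaves components of at most $d$ variables (Theorem 2.3).

Degrees are counted in unary, and the exponents depend on $d$ and $k$. The method also evaluates integrals in fixed dimension (Section 3.3).

Our approach is to replace each algebraic function by a piecewise rational one, because the degrees of rational functions only add under summation. The replacement must take time polynomial in the degree as well as in $\log(1/\varepsilon)$. Indeed, eliminating one level of variables creates functions whose degree grows with $m$. We achieve this by sorting the complex roots of a polynomial with rational operations on its coefficients.

Several ingredients are classical. Two roots are compared by a product of the kind introduced by Newman [21]; see [15] for rational approximation in sectors. Ranks are obtained by counting comparisons, as in [18]. Symmetric functions of the roots are evaluated without computing the roots, an idea used systematically in [2]. The closest results we know are parallel root finding in polylogarithmic depth [19], constant-depth root finding for fixed degree [16], and the parametrizations of Binyamini and Novikov [9], whose size is polynomial in the degree. We are not aware of an earlier polynomial-time construction of the approximations in Theorem 2.1.

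Section 2 gives the solution scheme, assuming the approximation theorem. Section 3 proves that theorem. Section 4 contains examples, and Section 5 concludes.

We write $v(\cdot)$ for the infimum of a problem and use a prime for transposition. The tolerance $\varepsilon\in(0,1]$ is rational. For functions with values in $\mathbb R\cup\{+\infty\}$, the notation $f\approx_\varepsilon g$ means that $f$ and $g$ are finite on the same set and differ there by at most $\varepsilon$.

## 2 Solution scheme of problem $(\mathcal P)$

### 2.1 Preliminary

A *formula* is a Boolean combination of polynomial equations and inequalities with rational coefficients. Polynomials are written densely, so their length is at least their degree. A semialgebraic function is given by a formula for its graph over the set where it is finite. We call it *bounded by* $K\ge1$ if its finite values lie in $[-K,K]$.

The input of $(\mathcal P)$ includes a binary integer $K$ that bounds all the $f_j$ and all coordinates in their domains. Every variable occurs in some summand. "Polynomial time" always means polynomial in the input length and $\log(1/\varepsilon)$, in the bit model.

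A *cell* of a finite family of polynomials is a nonempty set of the form $\{y\mid \text{the family has a given sign vector at }y\}$. A real algebraic number is given by a polynomial and an isolating interval. We use the following published facts.

**Lemma 2.1** ([5, 11, 22]). *When the total number of variables is fixed, the following tasks take polynomial time.*

*(i) Convert a prenex first-order formula over the reals into an equivalent formula without quantifiers.*

*(ii) List all cells of a family of polynomials, with a real algebraic point in each.*

An algebraic number is itself defined by a formula. Hence we can also decide a condition, or find a point satisfying it, after a fixed number of variables have been given algebraic values.

**Definition 2.1.** A graph has *treedepth* at most $d$ if there is a rooted forest on its vertices, with at most $d$ vertices on each root-to-leaf path, such that every edge of the graph joins a vertex to one of its ancestors.

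Every depth-first search forest has the ancestor property. A graph of treedepth at most $d$ contains no path on $2^d$ vertices [20, Chapter 6]. So depth-first search finds a suitable forest of height less than $2^d$. It also shows that graphs of unbounded treedepth contain arbitrarily long paths.

Paths are already hard. The reduction below is a standard encoding of Subset Sum; compare [8, 10].

**Proposition 2.1.** *Unless P = NP, problem $(\mathcal P)$ cannot be solved in polynomial time when $W=0$, the interaction graph is a path, and the summands are polynomials of degree at most four on a box.*

*Proof.* Given positive integers $a_1,\dots,a_n,b$, minimize

$$
x_0^2+(x_n-b)^2+\sum_{i=1}^n(x_i-x_{i-1})^2(x_i-x_{i-1}-a_i)^2
$$

on $[0,\sum_i a_i]^{n+1}$, with $\varepsilon=(2n+3)^{-2}$. If some subset of the $a_i$ sums to $b$, the minimum is zero. At any point of value at most $\varepsilon$, each increment $x_i-x_{i-1}$ is within $2\sqrt\varepsilon$ of $0$ or $a_i$. Rounding the increments gives a subset whose sum is within $(2n+2)\sqrt\varepsilon<1$ of $b$, and therefore equals $b$. □

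**Definition 2.2.** A *piecewise rational function* is given by a list of pairs $(E_i,R_i)$. The $E_i$ are disjoint sets described by formulas. Each $R_i$ is a quotient of two polynomials with rational coefficients whose denominator has no zero on $E_i$. The function equals $R_i$ on $E_i$ and $+\infty$ outside $\bigcup_iE_i$.

Such a function is semialgebraic, and a formula for its graph can be read off the list. The next theorem, proved in Section 3.2, is an approximate converse.

**Theorem 2.1.** *Fix $h$. Given a semialgebraic function $f$ on $\mathbb R^h$, a number $K$ that bounds it, and $\varepsilon$, one can compute in polynomial time a piecewise rational function $g\approx_\varepsilon f$.*

### 2.2 A decomposition approach

We first remove $W$ by the device underlying [14]. Symmetric Gaussian elimination gives $W=\sum_{l=1}^k\alpha_lu_lu_l'$ with rational $\alpha_l\ge0$ and rational vectors $u_l$. Then

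$$
-x'Wx=\min_{\beta\in\mathbb R^k}\ \sum_{l=1}^k\alpha_l\Big(\beta_l^2-2\sum_{i=1}^nu_{li}\beta_lx_i\Big).\tag{1}
$$

The minimum is attained at $\beta_l=u_l'x$. We may therefore restrict each term of (1) to the box $|x_i|\le K$, $|\beta_l|\le K\sum_i|u_{li}|$.

Treating the $\beta_l$ as new variables gives the *lifted problem*. It has the form $(\mathcal P)$ with $W=0$ and has the same infimum. The $x$-part of an $\varepsilon$-optimal lifted point is $\varepsilon$-optimal. Placing $\beta_1,\dots,\beta_k$ on a path above all roots increases the height of the forest by $k$.

**Lemma 2.2.** *Fix $h$. The sum of any number of piecewise rational functions on $\mathbb R^h$ is piecewise rational, and can be computed in time polynomial in their total length.*

*Proof.* List the cells of all polynomials that describe the pieces. On a cell, each summand is either $+\infty$ or a single quotient. If all are finite, add them over the product of their denominators. The degree and the coefficient length of the result are polynomial in the total length. Since $h$ is fixed, so is its number of coefficients. □

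**Theorem 2.2.** *For fixed $d$ and $k$, problem $(\mathcal P)$ can be solved in deterministic polynomial time when its interaction graph has treedepth at most $d$.*

*Proof.* Pass to the lifted problem, and let $m,n,K$ refer to it. We have a forest of fixed height. The elements of each $S_j$ are pairwise comparable in this forest, so they lie on one root-to-leaf path. Assign $f_j$ to the deepest vertex of $S_j$.

For a vertex $i$, let $y$ denote the variables of its proper ancestors. Let $\varphi_i(y)$ be the infimum, over the variables in the subtree of $i$, of the sum of the terms assigned to that subtree. Then

$$
\varphi_i(y)=\inf_{x_i}\Big[\sum_{j\text{ assigned to }i}f_j(y,x_i)+\sum_{c\text{ child of }i}\varphi_c(y,x_i)\Big],
\qquad
v(\mathcal P)=\sum_{i\text{ root}}\varphi_i .
$$

Put $\delta=\varepsilon/(2m+3n)$. Use Theorem 2.1 to compute piecewise rational functions $\tilde f_j\approx_\delta f_j$.

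*Upward pass.* Working from the leaves to the roots, compute at each vertex $i$ the piecewise rational functions

$$
\psi_i=\sum_{j\text{ assigned to }i}\tilde f_j+\sum_{c\text{ child of }i}\tilde\varphi_c,
\qquad
\tilde\varphi_i\approx_\delta\ \inf_{x_i}\psi_i(\cdot,x_i).\tag{2}
$$

Lemma 2.2 gives $\psi_i$. Lemma 2.1(i) gives the graph of its infimum over $x_i$, and Theorem 2.1 then gives $\tilde\varphi_i$.

Errors add under sums and do not grow under infima. By induction, $\tilde\varphi_i\approx_{\tau\delta}\varphi_i$, where $\tau$ is the number of vertices plus the number of terms in the subtree of $i$. In particular, every function passed to Theorem 2.1 is bounded by $mK+1$. If some root has $\tilde\varphi_i=+\infty$, the problem is infeasible. Otherwise

$$
\sum_{i\text{ root}}\tilde\varphi_i\le v(\mathcal P)+(m+n)\delta.\tag{3}
$$

*Downward pass.* Suppose that the ancestors of $i$ have algebraic values $y$ with $\tilde\varphi_i(y)<\infty$. By (2), there is a value $x_i$ with

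$$
\psi_i(y,x_i)\le\tilde\varphi_i(y)+2\delta,\tag{4}
$$

and Lemma 2.1 finds an algebraic one. Every child $c$ then has $\tilde\varphi_c(y,x_i)<\infty$, so the pass continues.

Add (4) over all vertices. The functions $\tilde\varphi_c$ of non-root vertices cancel, and (3) gives

$$
\sum_jf_j(x)\le\sum_j\tilde f_j(x)+m\delta\le v(\mathcal P)+(2m+3n)\delta=v(\mathcal P)+\varepsilon .
$$

All summands are finite at $x$, so $x$ is exactly feasible.

Every operation involves a fixed number of variables. In either pass, the work at one level is polynomial in the input length, $\log(1/\varepsilon)$, and the total length of what has been computed before that level. The number of levels is fixed, so the total time is polynomial. □

**Corollary 2.1.** *Assume P ≠ NP, fix $k\ge0$, and let $\mathcal G$ be a class of graphs closed under taking subgraphs. Problem $(\mathcal P)$ with interaction graph in $\mathcal G$ can be solved in polynomial time if and only if $\mathcal G$ has bounded treedepth.*

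*Proof.* If the treedepth is unbounded, $\mathcal G$ contains every path. Apply Proposition 2.1 and Theorem 2.2. □

A cardinality constraint couples all variables, so Theorem 2.2 does not cover it. We must distribute the budget among the blocks for all values of the shared variables at once. The next lemma adapts the exchange argument of Del Pia, Dey and Weismantel [12]. For $d=1$ it amounts to the sorting step of [14].

**Lemma 2.3.** *Fix $h$ and $d$. Let $g_{j,b}$, for $1\le j\le p$ and $0\le b\le d$, be piecewise rational functions on $\mathbb R^h$, and let $0\le s\le pd$ be an integer. Then*

$$
G(y)=\min\Big\{\sum_{j=1}^pg_{j,b_j}(y)\ \Big|\ b\in\{0,\dots,d\}^p,\ \sum_jb_j=s\Big\}
$$

*is piecewise rational. It can be computed in polynomial time, together with an optimal allocation $b$ for each piece.*

*Proof.* We first show that a family of nonzero integers in $[-d,d]$ with sum zero splits into zero-sum parts of size at most $2d$. Order the family by taking a positive term when the partial sum is at most zero, and a negative term otherwise. All partial sums lie in $\{1-d,\dots,d\}$. If there are more than $2d$ terms, two of the first $2d+1$ partial sums, counting the empty one, agree. Remove the terms between them and repeat.

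Now let $b$ be an allocation of finite cost that is not optimal at $y$, and let $b^*$ be optimal. Split the nonzero differences $b_j^*-b_j$ as above. Replacing $b_j$ by $b_j^*$ on one part gives another allocation of finite cost. The changes in cost over all parts have a negative sum. Hence $b$ can be improved by changing at most $2d$ coordinates.

List the cells of the polynomials that describe all pieces. On each cell, every $g_{j,b}$ is one quotient or $+\infty$. Refine the cell by the signs of all expressions

$$
\sum_{j\in J}\big(g_{j,\bar b_j}-g_{j,b_j}\big),\qquad |J|\le2d,
$$

whose terms are finite there. There are polynomially many such expressions. By the previous paragraph, their signs determine whether an allocation of finite cost is optimal. The set of optimal allocations is therefore constant on each refined cell.

Find an optimal allocation at the sample point by dynamic programming over the block index and the budget used. Each comparison asks for the sign of a rational function of polynomial length at an algebraic point. The cost of this allocation equals $G$ throughout the refined cell. If no allocation has finite cost, then $G=+\infty$ there. □

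**Theorem 2.3.** *Fix $d$ and $k$. Suppose that the interaction graph has a set $Z$ of at most $d$ vertices whose deletion leaves components of at most $d$ vertices. Then $(\mathcal P_s)$ can be solved in deterministic polynomial time, with $s$ part of the input.*

*Proof.* Find $Z$ by enumeration, and call the components $B_1,\dots,B_p$. Pass to the lifted problem, in which $\beta$ is not counted by the cardinality constraint, and let $m,n$ refer to it. Put $y=(x_Z,\beta)$ and $\delta=\varepsilon/(2m+3n+1)$. Each term involves only $y$ and at most one block.

Replace each term by a piecewise rational function within $\delta$. Let $\psi_j(y,x_{B_j})$ be the sum of the new terms that meet $B_j$, and let $\psi_0(y)$ be the sum of the rest. By Lemmas 2.1 and 2.2 and Theorem 2.1, compute piecewise rational functions

$$
g_{j,b}\approx_\delta\ \inf\{\psi_j(\cdot,x_{B_j})\mid x_{B_j}\text{ has at most }b\text{ nonzero entries}\},\qquad0\le b\le d .
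$$

For each $s_0\le\min(s,d)$, apply Lemma 2.3 with budget $\min(s-s_0,pd)$ to obtain $G_{s_0}$. Define $H(y)=\psi_0(y)+G_{s_0}(y)$ when $x_Z$ has exactly $s_0\le s$ nonzero entries, and $H(y)=+\infty$ when it has more than $s$. The function $H$ is piecewise rational. It is identically $+\infty$ exactly when $(\mathcal P_s)$ is infeasible. Otherwise $\inf H$ is within $(m+n)\delta$ of $v(\mathcal P_s)$.

Use Lemma 2.1 to choose an algebraic $y$ with $H(y)\le\inf H+\delta$, and read off its allocation $b$. For each $j$, choose an algebraic $x_{B_j}$ with at most $b_j$ nonzero entries and $\psi_j(y,x_{B_j})\le g_{j,b_j}(y)+2\delta$. The resulting $x$ lies in $\Delta(s)$, and

$$
F(x)\le H(y)+2n\delta+m\delta\le v(\mathcal P_s)+\varepsilon .\qquad\square
$$

**Remark 2.1.** The sign of the low-rank term matters. With unary constraints $x_i\in\{0,1\}$, the objective $(a'x)^2-2b\,a'x$ encodes Subset Sum. The tolerance cannot simply be dropped either. With $f_i(x_i)=x_i$ on the domain $\{\sqrt{a_i}\}$, comparing $v(\mathcal P)$ exactly with an integer is the square-root-sum problem, for which we know of no polynomial algorithm.

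## 3 Evaluation of algebraic functions

It remains to prove Theorem 2.1. We build a rational function that compares two complex numbers, use it to rank the roots of a polynomial, and then select a root by its rank.

### 3.1 A rational comparison

Let $a\ge0$ and $\ell,\Theta\ge1$ be integers. Put $\gamma=2^{-a}$, $\eta=2^{-\ell}$ and $M=4\Theta(\ell+1)$, and define

$$
\pi(z)=\prod_{j=0}^a(2^{-j}+z)^M,\qquad
\sigma(z)=\pi(z)+\pi(-z),\qquad
r(z)=\frac{\pi(z)}{\sigma(z)}.\tag{5}
$$

**Lemma 3.1.** *In each of the following cases $\sigma(z)\ne0$ and the stated estimate holds.*

*(i) If $\gamma\le|z|\le1$ and $\operatorname{Re}z\ge|z|/\Theta$, then $|r(z)-1|\le\eta$.*

*(ii) If $\gamma\le|z|\le1$ and $\operatorname{Re}z\le-|z|/\Theta$, then $|r(z)|\le\eta$.*

*(iii) If $|z|\le\gamma\eta/(16M)$, then $|r(z)-\frac12|\le\eta$.*

*Proof.* In cases (i) and (iii), $\pi(z)\ne0$. Write $\rho=\pi(-z)/\pi(z)$, so that $\sigma=\pi\cdot(1+\rho)$ and $r=1/(1+\rho)$.

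(i) For every $b>0$ we have $|b-z|\le|b+z|$. For one of the numbers $b=2^{-j}$ in (5) we have $b\le|z|\le2b$, and then

$$
\Big|\frac{b-z}{b+z}\Big|^2=1-\frac{4b\operatorname{Re}z}{|b+z|^2}\le1-\frac{4b|z|}{\Theta(b+|z|)^2}\le1-\frac8{9\Theta}.
$$

Thus $|\rho|\le\exp(-4M/(9\Theta))\le\eta/2$, and $|r-1|=|\rho|/|1+\rho|\le\eta$.

(ii) Use (i) and the identities $\sigma(-z)=\sigma(z)$ and $r(z)=1-r(-z)$.

(iii) Each factor $(b-z)/(b+z)$ of $\rho$ is within $4|z|/b$ of $1$. Counted with multiplicity, these deviations sum to at most $8M|z|/\gamma\le\eta/2$. Hence $|\rho-1|\le\exp(\eta/2)-1\le\eta$, and $|r-\frac12|=|1-\rho|/(2|1+\rho|)\le\eta$. □

### 3.2 Identification of the roots

Lemma 3.1 says nothing in a thin sector around the imaginary axis or in one annulus. A polynomial of degree $D$ has fewer than $D^2$ pairs of roots. We can therefore move both regions away from all differences of roots by trying polynomially many directions and scales.

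Fix $D\ge1$ and $\varepsilon$. Let $\Theta=10D^4$, and let $\eta=2^{-\ell}$ be the largest power of two not exceeding $\varepsilon(2D)^{-2D-1}$. Let $M=4\Theta(\ell+1)$, and let $\kappa$ be the largest power of two not exceeding $\eta/(16M)$. A *choice* consists of

$$
\omega\in\Big\{\frac{l+\sqrt{-1}}{D^2+1}\ \Big|\ l=0,\dots,D^2\Big\},\quad
\gamma\in\{1,\kappa,\dots,\kappa^{D^2}\},\quad
c\in\{1,\dots,2D\},\quad
\mu\in\{1,\dots,D\}.
$$

Let $r$ be the function (5) for this $\gamma$. Let $\Lambda_c$ be the polynomial of degree $2D-1$ that equals $1$ at $c$ and $0$ at the other points of $\{1,\dots,2D\}$. For $z_1,\dots,z_D\in\mathbb C$, put

$$
w_{ij}=\omega(z_i-z_j),\qquad
N_i=2\sum_{j=1}^Dr(w_{ij}),\qquad
\Phi=\frac1\mu\sum_{i=1}^Dz_i\,\Lambda_c(N_i).\tag{6}
$$

**Lemma 3.2.** *Suppose that $|z_i|\le\frac12$ for all $i$; repetitions are allowed. For every index $i_0$ there is a choice such that $\sigma(w_{ij})\ne0$ for all $i,j$ and $|\Phi-z_{i_0}|\le\varepsilon$.*

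*Proof. Direction.* Let $\zeta=\zeta_1+\sqrt{-1}\,\zeta_2\ne0$. At most one $l\in\{0,\dots,D^2\}$ satisfies

$$
|l\zeta_1-\zeta_2|<|\zeta|/(2D^2+3).
$$

Indeed, two such values would give $|\zeta_1|<2|\zeta|/(2D^2+3)$ and $|\zeta_2|<(2D^2+1)|\zeta|/(2D^2+3)$. This contradicts $|\zeta|\le|\zeta_1|+|\zeta_2|$.

So some $l$ violates the inequality for every nonzero difference $\zeta=z_i-z_j$. The corresponding $\omega$ satisfies $1/(D^2+1)\le|\omega|\le1$. Since $(2D^2+3)(D^2+1)\le\Theta$, we obtain

$$
|w_{ij}|\le1,\qquad|\operatorname{Re}w_{ij}|\ge|w_{ij}|/\Theta\qquad\text{for all }i,j.
$$

*Scale.* The $D^2+1$ intervals $(\kappa\gamma,\gamma)$ are disjoint, so one of them contains no $|w_{ij}|$. Fix that $\gamma$. Every pair is now either *near*, meaning $|w_{ij}|\le\kappa\gamma$, or *far*, meaning $|w_{ij}|\ge\gamma$. Nearness is an equivalence relation because $2\kappa<1$.

Put $\chi_{ij}=1$ for near pairs. For far pairs, put $\chi_{ij}=2$ if $\operatorname{Re}w_{ij}>0$ and $\chi_{ij}=0$ otherwise. Let $\nu_i=\sum_j\chi_{ij}\in\{1,\dots,2D\}$. Lemma 3.1 applies to every $w_{ij}$. Hence $\sigma(w_{ij})\neq0$ and

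$$
|N_i-\nu_i|\le2D\eta\le1.\tag{7}
$$

*Ranks.* We claim that $\nu_i=\nu_{i'}$ exactly when $i$ and $i'$ are near. Far pairs satisfy $|\operatorname{Re}w_{ij}|\ge\gamma/\Theta>\kappa\gamma$, so $\chi_{ij}$ is a nondecreasing function of $\operatorname{Re}w_{ij}$. Note also that $w_{ij}-w_{i'j}=w_{ii'}$.

If $i$ and $i'$ are near, they are near to the same indices. For any other $j$, the numbers $\operatorname{Re}w_{ij}$ and $\operatorname{Re}w_{i'j}$ differ by at most $\kappa\gamma$ and so have the same sign. Hence $\nu_i=\nu_{i'}$.

If $i$ and $i'$ are far, say with $\operatorname{Re}w_{ii'}>0$, then $\chi_{ij}\ge\chi_{i'j}$ for every $j$. The inequality is strict for $j=i$. Hence $\nu_i>\nu_{i'}$.

*Selection.* Take $c=\nu_{i_0}$, and let $\mu$ be the size of the class of $i_0$. Within distance one of $\{1,\dots,2D\}$, the product formula for $\Lambda_c$ bounds its derivative by $(2D)^{2D-1}$. By (7) and the claim, $\Lambda_c(N_i)$ is within $(2D)^{2D}\eta$ of $1$ on the class of $i_0$, and within the same distance of $0$ outside it.

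On that class, $|z_i-z_{i_0}|\le(D^2+1)\kappa\le\eta$. Therefore

$$
|\Phi-z_{i_0}|\le\tfrac D2(2D)^{2D}\eta+\eta\le(2D)^{2D+1}\eta\le\varepsilon.\qquad\square
$$

We say that a quotient of polynomials is *defined* at a point if its denominator is nonzero there.

**Theorem 3.1.** *Fix $h$. Given $P\in\mathbb Q[y_1,\dots,y_h,t]$ of degree $D\ge1$ in $t$, a number $K\geq1$, and $\varepsilon$, one can compute in polynomial time a list of $2D^2(D+1)(D^2+1)^2$ rational functions of $y$, with coefficients in $\mathbb Q(\sqrt{-1})$, that has the following property. Whenever $y\in\mathbb R^h$, $P(y,\cdot)\not\equiv0$, and $z\in\mathbb C$ is a root of $P(y,\cdot)$ with $|z|\le K$, some function $R$ of the list is defined at $y$ and satisfies $|R(y)-z|\le\varepsilon$.*

*Proof. Normalization.* Fix such a point $y$ and root $z$. The $D+1$ open discs of radius $2$ centred at $b=0,4,\dots,4D$ are disjoint, so one of them contains no root of $P(y,\cdot)$. For this $b$, the polynomial

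$$
P_b(u)=u^DP(y,b+1/u)/P(y,b)
$$

is monic of degree $D$. Its roots $z_1,\dots,z_D$ are the numbers $1/(\zeta-b)$, for the roots $\zeta$ of $P(y,\cdot)$, completed by zeros if the degree of $P(y,\cdot)$ is less than $D$. They all have modulus at most $\frac12$.

The root $1/(z-b)$ has modulus at least $1/(K+4D)$. Apply Lemma 3.2 to it with tolerance $\varepsilon/(2(K+4D)^2)$. For some choice we obtain $|\Phi|\ge1/(2(K+4D))$ and

$$
|b+1/\Phi-z|\le\varepsilon .
$$

The list will consist of the functions $b+1/\Phi$, over all $b$ and all choices. An entry with an identically zero denominator is replaced by $0$. It remains to compute $\Phi$ as a rational function of $y$.

*Elimination of the roots.* Let $T$ be the companion matrix of $P_b$. Its entries are rational functions of $y$ with common denominator $P(y,b)$. Let $\operatorname{tr}_2$ be the linear map on $D^2\times D^2$ matrices with $\operatorname{tr}_2(A\otimes B)=(\operatorname{tr}B)A$. Put

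$$
\Omega=\omega(T\otimes I-I\otimes T),\qquad
N=2\operatorname{tr}_2\big(\pi(\Omega)\,\sigma(\Omega)^{-1}\big).
$$

We claim that

$$
\Phi=\mu^{-1}\operatorname{tr}\big(T\,\Lambda_c(N)\big).\tag{8}
$$

Choose $U$ so that $U^{-1}TU$ is upper triangular with diagonal $z_1,\dots,z_D$. Conjugation by $U\otimes U$ makes $\Omega$ upper triangular in lexicographic order, with diagonal entries $w_{ij}$. Thus $\det\sigma(\Omega)=\prod_{i,j}\sigma(w_{ij})$, which is nonzero for the choice of Lemma 3.2.

Conjugating a matrix by $U\otimes U$ conjugates its image under $\operatorname{tr}_2$ by $U$. Hence $U^{-1}NU$ is upper triangular with diagonal $N_1,\dots,N_D$. This proves (8).

*Running time.* The polynomials $\pi$, $\sigma$ and $\Lambda_c$ have degree and coefficient length polynomial in $D$ and $\log(K/\varepsilon)$. After denominators are cleared, (8) consists of a constant number of stages. Each stage takes a product, a trace, a determinant or an adjugate of matrices of order at most $D^2$, or evaluates one of these polynomials at such a matrix.

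The entries are polynomials in the fixed number $h$ of variables. Each stage increases degrees and coefficient lengths polynomially, and can be performed in polynomial time by evaluation and interpolation. The denominator of $\Phi$ is nonzero wherever $P(y,b)$ and $\det\sigma(\Omega)$ are nonzero. Since also $\Phi\neq0$ for the choice above, $b+1/\Phi$ is defined at $y$. □

For real $y$, the real part of a quotient $A/B$ is $\operatorname{Re}(A\bar B)/(B\bar B)$. This quotient has rational coefficients and is defined at the same points. We call the list of these real parts the *real list* of $P$. It approximates the real parts of the roots.

*Proof of Theorem 2.1.* Let $\Gamma(y,t)$ be the formula for the graph of $f$, and suppose that $f(y)$ is finite. Then $f(y)$ is a root of $P(y,\cdot)$ for some polynomial $P$ of $\Gamma$ with $P(y,\cdot)\not\equiv0$. Otherwise every sign in $\Gamma(y,t)$ would be constant for $t$ near $f(y)$, and $\Gamma(y,\cdot)$ would hold on an interval.

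Let $R_1,R_2,\dots$ be the union of the real lists of the polynomials of $\Gamma$ that involve $t$. By Lemma 2.1(i), compute formulas for the sets

$$
\hat E_i=\{y\mid R_i\text{ is defined at }y,\ \exists t:\ \Gamma(y,t)\text{ and }|R_i(y)-t|\le\varepsilon\}.
$$

By Theorem 3.1, their union is exactly the set where $f$ is finite. The pairs $\big(\hat E_i\setminus\bigcup_{j<i}\hat E_j,\ R_i\big)$ define the required function $g$. □

### 3.3 From sums to integrals

The length of the list in Theorem 3.1 does not depend on $\varepsilon$. This lets us use the list to place quadrature nodes.

**Theorem 3.2.** *Fix $h$. Let $g(y,t)$ be piecewise rational on $\mathbb R^{h+1}$ and bounded by a given $K$. Let $G(y)=\int_0^1g(y,t)\,dt$, read as $+\infty$ if $g(y,t)=+\infty$ for some $t\in[0,1]$. A piecewise rational function $\tilde G\approx_\varepsilon G$ can be computed in polynomial time.*

*Proof.* Lemma 2.1(i) gives the set where $G$ is finite. Fix $y$ in this set. Let $D\geq1$ bound the degrees of all polynomials in the description of $g$. Call $z\in\mathbb C$ *singular* if it is a root of $P(y,\cdot)\not\equiv0$ for one of these polynomials $P$.

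Let $\mathcal L$ be the concatenation of their real lists, for radius $2$ and tolerance $\delta=\varepsilon/(8K(|\mathcal L|+1))$. Cut $[0,1]$ at the multiples of $1/100$ and at the points

$$
R(y)\pm2\delta(1.01)^j,\qquad0\le j\le J,
$$

where $R\in\mathcal L$ is defined at $y$ and $J$ is the least integer with $2\delta(1.01)^J\ge4$. Discard the intervals contained in some $[R(y)-2\delta,R(y)+2\delta]$. This changes the integral by at most $4\delta K|\mathcal L|\le\varepsilon/2$.

Every remaining interval $I$ is at distance at least $50|I|$ from every singular point $z$. This is clear if $|z|>2$. Otherwise some $R(y)$ is within $\delta$ of $\operatorname{Re}z$. The interval $I$ lies between two consecutive cut points of this $R$, so its distance from $R(y)$ is at least $\max(2\delta,100|I|)$. The claim follows.

Consequently $g(y,\cdot)$ is a single quotient $A/B$ on $I$. Let $\mathbb D$ be the disc of radius $20|I|$ about the midpoint of $I$. The modulus of each linear factor of $B$ varies by a factor less than $3$ on $\mathbb D$. Bernstein's bound on the growth of a polynomial off an interval gives $\max_{\mathbb D}|A|\le81^D\max_I|A|$. Since $|A|\le K|B|$ on $I$, we have $|A/B|\le243^DK$ on $\mathbb D$.

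By Cauchy's estimates, the Taylor polynomial of degree $q$ at the midpoint approximates $A/B$ on $I$ within $243^DK\,40^{-q}$. Interpolation at $q+1$ equally spaced points of $I$ has Lebesgue constant at most $2^q$. The corresponding quadrature rule therefore has error at most

$$
|I|\,(1+2^q)\,243^DK\,40^{-q}\le|I|\,\varepsilon/2
$$

for some $q=O(D+\log(2K/\varepsilon))$. Let $\tilde G(y)$ be the sum of these rules. Then $|\tilde G(y)-G(y)|\le\varepsilon$.

To compute $\tilde G$, enumerate the cells determined by the denominators in $\mathcal L$ and by the signs of all differences of cut points. On each cell, the nodes and weights are fixed rational functions of $y$. Substituting the nodes into $g$ expresses $\tilde G$ as a sum of polynomially many piecewise rational functions. Lemma 2.2 completes the proof. □

**Corollary 3.1.** *Fix $h$. Consider an expression built from semialgebraic functions with given bounds by at most $h$ nested operations, with at most $h$ free variables in each subexpression. Each operation is a sum of any number of terms, or an infimum, supremum or integral over one variable in $[0,1]$. A piecewise rational function within $\varepsilon$ of the expression, and with the same domain, can be computed in polynomial time.*

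*In particular, the volume of a semialgebraic subset of $[0,1]^h$ can be computed within $\varepsilon$ in polynomial time.*

*Proof.* Proceed from the inside outwards, using Lemmas 2.1 and 2.2 and Theorems 2.1 and 3.2. Errors add under sums and do not grow under the other operations. It therefore suffices to divide $\varepsilon$ by the number of subexpressions. The same induction shows that every subexpression is a uniform limit of semialgebraic functions, so the integrals exist. Lengths grow polynomially at each of the $h$ levels. For the volume, integrate the indicator function $h$ times. □

Lairez, Mezzarobba and Safey El Din [17] compute the volume of a fixed compact semialgebraic set in time nearly linear in the number of digits. The bound above is worse in the number of digits, but it is also polynomial in the description of the set.

## 4 Illustrative examples

**Example 4.1** (Sparse portfolios with trading costs). Let $Q\succ0$ be rational, and let its $n-k$ largest eigenvalues equal $\lambda$, as in [14]. If $n>2k$, then $\lambda$ is rational, because a conjugate of $\lambda$ would have the same multiplicity. Consider

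$$
\min\Big\{\tfrac12x'Qx+q'x+\sum_ic_i|x_i|^{3/2}\ \Big|\ x\in\Delta(s),\ x_i\in\{0\}\cup[l_i,u_i]\Big\}.
$$

Take $W=\frac12(\lambda I-Q)$ and $f_i(x_i)=\frac12\lambda x_i^2+q_ix_i+c_i|x_i|^{3/2}$ on $\{0\}\cup[l_i,u_i]$. For fixed $\beta$, each selected asset can contribute a different square root to the optimal value, so the subproblems are no longer quadratic. The interaction graph has no edges, and Theorem 2.3 solves the problem for fixed $k$.

With $c=0$ and a large enough box, the optimal values on the various supports are rationals of polynomial length. A tolerance of polynomial length then identifies an optimal support. This recovers the polynomial solvability proved in [14], though not its exponent.

**Example 4.2** (Continuous phases). Let $H\succeq0$ be a Hermitian matrix of fixed rank with entries in $\mathbb Q(\sqrt{-1})$. Consider maximizing $z^*Hz$ subject to $|z_i|=1$ for all $i$. In real coordinates the rank doubles, and the interaction graph is a matching. Theorem 2.2 gives a counterpart of the zero-one result of [1] for continuous phases. By Theorem 2.3, we may also allow $z_i=0$ and keep at most $s$ entries. To do so, note first that $z_i=\xi_i\zeta_i$ with $\xi_i\in\{0,1\}$ and $|\zeta_i|=1$ involves a block of fixed size. Then translate all real coordinates other than the $\xi_i$ so that they never vanish, and increase the budget by their number.

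**Example 4.3** (Nonconvex stochastic programs). Consider a scenario tree with a fixed number of stages, a fixed number of bounded variables per node, and arbitrary branching. Let the cost and constraints of a node be polynomials in its own variables and those of its ancestors. The treedepth is at most the number of stages times the number of variables per node. Theorem 2.2 returns an exactly feasible policy in time polynomial in the size of the tree, the length of the data and $\log(1/\varepsilon)$. Neither convexity nor complete recourse is needed.

## 5 Conclusions

The decomposition of Gao and Li does not require quadratic subproblems. In fixed dimension, a bounded semialgebraic function can be replaced in polynomial time by a piecewise rational one with exponentially small error. Cell enumeration then handles sums of any length. Repeating this step solves $(\mathcal P)$ for fixed treedepth and fixed rank. Unless P = NP, no other subgraph-closed class of interaction graphs admits the same running time.

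Two limitations remain. The exponents are large, and we make no claim of practical efficiency. The cardinality constraint is handled only for blocks of fixed size around a fixed number of shared variables. We do not know whether $(\mathcal P_s)$ is polynomially solvable for every fixed treedepth.
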